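\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}[defi]{Example}
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\pdl}{\texttt{PDL}}
\newcommand{\tpdl}{$\tau$\texttt{PDL}}
\newcommand{\epdl}{$\tau$\texttt{PDL}$^{\mathsf E}$}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Plan}{\mathsf{Plan}\,}
\newcommand{\cpi}{\mc{C}_\imath}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\out}{\operatorname{out}}

\title{Quantifying over the Processes of a Regular Type in Type PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

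\begin{document}
\maketitle

\begin{abstract}
Type \pdl{} (\tpdl) extends Propositional Dynamic Logic in order to reason about types of actions and agent capabilities. Its necessity operator ranges over all the processes of a type, so it sees only their union. We add a quantifier which says that \emph{some} process of a type guarantees a goal from the current state. A process is a finite or infinite set of sequences of atomic actions, or a tuple of such sets. A type is any family of processes that is definable in monadic second-order logic over the tree of sequences on a finite alphabet. The quantifier may be nested and negated freely, and it covers conformant plans, branching clients of services and synchronization operators. We prove that satisfiability for the resulting logic, which has no converse, is decidable, although some formulas have only infinitely branching models. When types are given by parity tree automata, the problem is \textsc{Tower}-complete. It becomes undecidable if we add converse, or tests that discard runs inside the quantified sequences, or inclusions between the sets of sequences that guarantee two formulas.
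\end{abstract}

\section{Introduction}

Satisfiability for Propositional Dynamic Logic (\pdl) can be decided in exponential time, and this is optimal \cite{FL,Pratt}. The programs of \pdl{} are always named explicitly. With unrestricted quantifiers over programs, the logic becomes highly undecidable \cite{Leivant}.

Hartonas introduced \tpdl{} \cite{H1,H2} to reason about \emph{types} of actions, such as those that a web service advertises. The language has precondition-effect terms $\varphi\Ra\psi$ and capability statements $\cpi A$ in the tradition of \cite{KARO}, and a term is meant to denote a set of processes. Kritsimallis and Refanidis \cite{KR} gave an \textsc{ExpTime} tableau algorithm for the system without its backwards possibility operator.

However, the type semantics of \tpdl{} validates the same formulas as the relational semantics \cite{H2}. The formula $\forall A.\varphi$ speaks of every execution of every process of type $A$, and so it depends only on the union of the type. An agent who composes services asks a different question: is there one process of the type all of whose executions achieve $\varphi$? The agent selects the process and the environment selects the execution. The union of the type does not determine the answer.

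We show that this quantifier can be added for all regular types at once. Let $G_w(\varphi)$ be the set of action sequences that guarantee $\varphi$ from the state $w$. A type $\mc T$ is a family of tuples $(P_1,\dots,P_n)$ of sets of sequences over a finite alphabet. It is regular if it is definable in monadic second-order logic (MSO) over the tree of these sequences. The new formula $\E\mc T.(\varphi_1,\dots,\varphi_n)$ holds at $w$ if some tuple of $\mc T$ has $P_i\subseteq G_w(\varphi_i)$ for all $i$. Thus \emph{every monotone MSO property of the sets $G_w(\varphi_i)$ becomes a modality}. We write \epdl{} for the extension of the language of \cite{KR} by these modalities, and we prove the following.
\begin{itemize}
\item Satisfiability for \epdl{} is decidable. If types are given by parity tree automata, then it is \textsc{Tower}-complete (Theorems \ref{thm:upper} and \ref{thm:lower}).
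\item Each of three extensions is undecidable: converse programs, tests that discard runs inside the quantified sequences, and the non-monotone statement $G_w(\varphi)\subseteq G_w(\psi)$ (Theorem \ref{thm:undec}).
\end{itemize}

Particular quantifiers of this kind have been studied before. Wang's logic of knowing how \cite{Wang} asserts the existence of one action sequence that leads from a precondition to a goal. Its modality is global, it has no action modalities, and its satisfiability problem is NP-complete \cite{Areces}. Demri and Fervari \cite{DF} study model checking with regular constraints on the plans, and Yu, Li and Wang \cite{YLW} express conformant planning in an epistemic \pdl. Closest to our semantics are the synchronization operators of Chatterjee and Doyen \cite{CD}, who study their model checking and expressive power. Their operators $\mc U\forall$ and $GF\forall$ are instances of $\E$ over a single action. We know of no earlier decision procedure for quantification over MSO-definable families of processes.

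The usual methods do not apply. Filtration fails because there is no finite model property (Example \ref{ex:inf}). Running a tree automaton on the model fails because already synchronization is not a regular property of trees \cite{CD}. We work instead on the tree of action sequences, where we record the processes chosen so far. A new process can be merged into an older one wherever their automaton states agree. It follows that a choice which changes the record below a node also enlarges the record at that node, and this happens only boundedly often. This bound lets us replace an infinite succession of overlapping choices by a bounded nesting of MSO quantifiers. Giving priority to older runs is familiar from determinization \cite{Safra}, bounding the changes that cross a position is the idea of crossing sequences \cite{Hennie}, and iterated power sets are a standard tool for hierarchical information \cite{PR}.

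Section \ref{sec:logic} defines the logic and removes capabilities and precondition-effect terms. Section \ref{sec:hintikka} characterizes satisfiability by Hintikka families, which are sets of infinite trees. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:correct} proves its soundness and completeness and determines the complexity. Section \ref{sec:undec} treats the undecidable extensions, and Section \ref{sec:concl} lists open questions.

\section{Type PDL with Process Quantifiers and Preliminaries}\label{sec:logic}

\subsection{Syntax and Intuitive Semantics}

We fix countable sets of atomic formulas $p$, atomic programs $a$ and agents $\imath$. For a finite nonempty set $D$ of atomic programs, we regard $D^*$ as a tree with root $\eps$, in which $\sigma d$ is the $d$-child of $\sigma$.

\begin{defi}
An $n$-ary \emph{process} over $D$ is a tuple $(P_1,\dots,P_n)$ of subsets of $D^*$. A \emph{type} is a set of $n$-ary processes over $D$. It is \emph{regular} if it is definable by an MSO formula over the tree $D^*$.
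\end{defi}

A unary process denotes a binary relation, the union of the relations of its sequences. Further components allow a process to have several exits, or checkpoints along the way.

By Rabin's theorem \cite{Rabin,Thomas}, the regular types are effectively those recognized by nondeterministic parity tree automata. A transition of such an automaton from a state $q$ has the form $(q,J,(q_d)_{d\in D})$ with $J\subseteq\{1,\dots,n\}$. A \emph{run} labels each node with a transition, so that the transition at $\sigma d$ is from the state $q_d$ prescribed at $\sigma$. It is \emph{accepting} if the states on every branch satisfy the parity condition. An accepting run from the initial state accepts the process in which $P_i$ is the set of nodes whose transition has $i\in J$.

The formulas and programs of \epdl{} are
\begin{align*}
\varphi &:= p \mid \neg\varphi \mid \forall A.\varphi \mid \cpi A \mid \E\mc T.(\varphi_1,\dots,\varphi_n),\\
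A &:= a \mid \varphi \mid \varphi\Ra\varphi \mid AA \mid A+A \mid A^*,
\end{align*}
where $\mc T$ is an $n$-ary regular type. As in \cite{KR}, $\forall A.\varphi$ is the box of \pdl, a formula used as a program is a test, and the Boolean connectives are defined from $\varphi\to\psi:=\forall\varphi.\psi$. We write $\dia A\varphi$ for $\neg\forall A.\neg\varphi$. Atomic programs and terms $\varphi\Ra\psi$ are called \emph{basic}. Following the equivalences of \cite[Section 2.3]{KR}, we read the other capability statements as abbreviations:
\[
\cpi\varphi:=\true,\quad \cpi(AB):=\cpi A\land\forall A.\cpi B,\quad \cpi(A+B):=\cpi A\land\cpi B,\quad \cpi A^*:=\forall A^*.\cpi A .
\]

\subsection{Relational Semantics}

\begin{defi}\label{def:model}
A \emph{model} consists of a nonempty set $W$ of states, a valuation, relations $\to_a$ on $W$, a preorder $\to_\Omega$ containing every $\to_a$, and a relation $\imath(w)\subseteq W\times W$ for each agent $\imath$ and state $w$. The constructs of \pdl{} have their usual meaning. Moreover:
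\begin{itemize}
\item $w\to_{\varphi\Ra\psi}w'$ iff $w\to_\Omega w'$ and either $w\not\models\varphi$ or $w'\models\psi$;
\item for basic $B$, $w\models\cpi B$ iff ${\to_B}\subseteq\imath(w)$;
\item for a type $\mc T$ over $D$, $w\models\E\mc T.(\varphi_1,\dots,\varphi_n)$ iff some $(P_1,\dots,P_n)\in\mc T$ has $P_i\subseteq G_w(\varphi_i)$ for all $i$, where
\[
G_w(\varphi)=\{\sigma\in D^*\mid w'\models\varphi\text{ whenever }w\to_\sigma w'\}.
\]
\end{itemize}
Each $\imath(w)$ is required to be a union of relations of basic terms (normality).
\end{defi}

In \cite{KR}, the relation of $\varphi\Ra\psi$ is specified by a self-referential clause and is then shown to have the form above. Conversely, every preorder containing the atomic relations gives a solution of that clause. So the two semantics agree on \tpdl.

If an MSO formula $\Phi(P_1,\dots,P_n)$ is preserved when the sets $P_i$ grow, then the quantifier for the type defined by $\Phi$ says exactly that $\Phi(G_w(\varphi_1),\dots,G_w(\varphi_n))$ holds.

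\begin{exa}[Plans]\label{ex:plan}
Let $A$ be a regular expression over atomic programs and tests $\chi_1,\dots,\chi_n$. A word of its language determines a process $(\{\sigma\},P_1,\dots,P_n)$. Here $\sigma$ is the sequence of its actions, and $P_i$ consists of the prefixes of $\sigma$ after which it tests $\chi_i$. These processes form a regular type $\mc T_A$, since a tree automaton can guess a finite path and simulate a word automaton for $A$ along it. Put
\[
\Plan A.\varphi:=\E\mc T_A.(\varphi,\chi_1,\dots,\chi_n).
\]
This says that, for some word of $A$, every execution passes all the tests that it meets and every complete execution ends in $\varphi$. So tests act as assertions. If each action $a$ is preceded by the test $\dia a\true\land\cpi a$, the formula says that agent $\imath$ has a conformant plan of shape $A$ for $\varphi$ within its capabilities.
\end{exa}

\begin{exa}[Clients and synchronization]
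Represent a service by the finite set of atomic programs that stand for its possible replies. A client is a tree in which every inner node calls a service and has one child for each reply. It determines a process with one component for its leaves and one for the calls to each service. Any MSO condition on clients, such as finiteness or fairness, gives a regular type. Over one action, the type of all infinite subsets of $a^*$ gives the operator $GF\forall$ of \cite{CD}: at infinitely many distances, all paths satisfy the argument simultaneously.
\end{exa}

\begin{exa}\label{ex:inf}
Consider
\[
\forall a^*.\big(\dia a\true\land(p\to\forall aa^*.\neg p)\big)\ \land\ \forall a.\Plan a^*.p\ \land\ \neg\Plan aa^*.\neg p .
\]
By the first two conjuncts, each successor has a unique number $n$ such that all paths from it meet $p$ after exactly $n$ steps. By the third, every $n$ occurs. A root with one suitable ray for each $n$ satisfies the formula, and no finitely branching model does.
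\end{exa}

\subsection{Preliminaries}

A \emph{core formula} has no capability statements and no precondition-effect terms. Truth of core formulas is preserved by disjoint unions and by unravelling into trees. This follows by induction, since the states reached by $\sigma$ in the unravelling project onto those reached by $\sigma$ in the model. The next lemma adapts the capability rule of \cite{KR}.

\begin{lem}\label{lem:core}
Satisfiability of an \epdl{} formula can be decided in elementary time with an oracle for satisfiability of core formulas.
\end{lem}
\begin{proof}
Let $D$ consist of the atomic programs of the given formula $\varphi_0$, including those of its types, and a new symbol $h$. Define a translation $^\circ$ which replaces each $\cpi B$, with $B$ basic, by a new atom $c_{\imath,B}$, and each program $\varphi\Ra\psi$ by $(\neg\varphi^\circ)D^*+D^*\psi^\circ$. Here $D$ also denotes the sum of its elements. Put $a^\bullet=a$ and $(\varphi\Ra\psi)^\bullet=(\neg\varphi^\circ)h+h\psi^\circ$.

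A \emph{request} $r=(\imath,\Theta,B)$ consists of an agent, a set $\Theta$ of basic terms and a basic term $B\notin\Theta$, all these terms occurring in $\varphi_0$ as arguments of $\cpi$. Let $\varphi_j\Ra\psi_j$ be the precondition-effect terms in $\Theta$, and put
\[
\alpha_r=\neg c_{\imath,B}\land\bigwedge_{B'\in\Theta}c_{\imath,B'},\qquad
\beta_r=\bigwedge_j\varphi_j^\circ\land\dia{B^\bullet}\bigwedge_j\neg\psi_j^\circ .
\]
For a set $U$ of requests let $\gamma_U=\forall D^*.\bigwedge_{r\notin U}\neg\alpha_r$. We claim that $\varphi_0$ is satisfiable iff, for some $U$, each of the formulas $\varphi_0^\circ\land\gamma_U$ and $\beta_r\land\gamma_U$ $(r\in U)$ is satisfiable.

Given a model of $\varphi_0$, interpret $h$ as $\to_\Omega$ and $c_{\imath,B}$ as $\cpi B$. Let $U$ contain the requests $r$ for which $\alpha_r$ holds somewhere. For such an $r$, some pair of $\to_B$ lies outside the relations of all the terms of $\Theta$. Its first state satisfies $\beta_r$.

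Conversely, take the disjoint union of tree unravellings of models of the listed formulas. Let $\to_\Omega$ be reachability, let the atomic programs outside $D$ be empty, and let $\imath(w)$ be the union of the relations $\to_{B^\circ}$ with $w\models c_{\imath,B}$. Suppose that $w\not\models c_{\imath,B}$, and let $\Theta$ contain all $B'$ with $w\models c_{\imath,B'}$. Then $r=(\imath,\Theta,B)$ is in $U$. So $\beta_r$ supplies a $B^\bullet$-edge outside the relations of the precondition-effect terms of $\Theta$. This edge is also outside those of the atomic programs of $\Theta$, because distinct actions have disjoint relations in a tree. Hence $c_{\imath,B}$ holds at $w$ iff ${\to_{B^\circ}}\subseteq\imath(w)$. By induction, every subformula and subprogram of $\varphi_0$ agrees with its translation. In particular, normality holds and $\varphi_0$ is satisfied.
\end{proof}

\section{Hintikka Families}\label{sec:hintikka}

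Fix a core formula $\varphi_0$ and a finite nonempty set $D$ containing its atomic programs. By adding a state that accepts only empty sets, we may assume that all its types are over $D$. For each \emph{quantified} subformula $\eta=\E\mc T.(\varphi_1,\dots,\varphi_n)$ take a separate copy of the automaton for $\mc T$, with initial state $q_\eta$. A transition $\theta=(q,J,(q_d)_d)$ of this copy has the \emph{output} $\out(\theta)=\{\varphi_i\mid i\in J\}$. Let $Q$ be the set of states of all the copies, and let $k=|Q|$.

For each subformula $\forall A.\psi$, fix a nondeterministic word automaton for $A$, whose letters are actions and tests. Write $A_r$ for this automaton started in the state $r$, and identify $A$ with $A_r$ when $r$ is initial. The \emph{closure} consists of the subformulas of $\varphi_0$, including those inside tests, and the formulas $\forall A_r.\psi$.

\begin{defi}
A \emph{Hintikka set} is a subset $s$ of the closure such that:
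\begin{itemize}
\item for each subformula $\neg\psi$, we have $\neg\psi\in s$ iff $\psi\notin s$;
\item if $\forall A_r.\psi\in s$ and $r$ is final, then $\psi\in s$;
\item if $\forall A_r.\psi\in s$ and a test $\chi\in s$ leads from $r$ to $r'$, then $\forall A_{r'}.\psi\in s$.
\end{itemize}
We write $s\to_d s'$ if $\forall A_{r'}.\psi\in s'$ whenever $\forall A_r.\psi\in s$ and $d$ leads from $r$ to $r'$. A \emph{route} is a sequence $s_0\to_{d_1}\dots\to_{d_m}s_m$ with $m\ge0$. It \emph{refutes} $\forall A_r.\psi$ if $\psi\notin s_m$ and $A_r$ accepts a word with actions $d_1,\dots,d_m$ in which every test made after exactly $j$ actions belongs to $s_j$.
\end{defi}

A Hintikka set does not say which processes have been chosen. We keep this information in a labelling of $D^*$. For a labelling $\kappa$, we write $\kappa/\sigma$ for its subtree at $\sigma$.

\begin{defi}\label{def:conf}
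A \emph{configuration} is a labelling $\kappa=(X,Y,Z)$ of $D^*$ with the following three tracks.
\begin{itemize}
\item The \emph{commitments} $X$. Each $X(\sigma)$ is a partial function that assigns to states $q\in Q$ transitions from $q$. If one of these transitions prescribes $q'$ for the direction $d$, then $q'\in\dom X(\sigma d)$. So each $q\in\dom X(\sigma)$ starts a run on the subtree at $\sigma$. All these runs must be accepting.
\item The \emph{challenge} $Y$. This is either an accepting run from some state of $Q$, or a constant labelling whose value is a blank or a subformula $\forall A.\psi$.
\item The \emph{answer} $Z$. This is either blank everywhere, or encodes a route $s_0\to_{d_1}\dots\to_{d_m}s_m$. In the latter case it is blank except at the nodes $d_1\cdots d_j$, $0\le j\le m$. Such a node carries $s_j$, the \emph{direction} $d_{j+1}$ if $j<m$, the set $F_j$ of formulas refuted by the part of the route from $s_j$ on, and a bit. The bit is $1$ iff $Y(d_1\cdots d_m)$ is a transition whose output is not contained in $s_m$.
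\end{itemize}
\end{defi}

Let $\Gamma$ be the finite alphabet of configurations. The set $F_j$ is determined by $s_j$, $d_{j+1}$ and $F_{j+1}$, and $F_m$ is determined by $s_m$. Hence being a configuration is the conjunction of two conditions. The \emph{local condition} relates the letter of each node to the letters of its children. The \emph{branch condition} concerns each infinite branch. It says that $Z$ is eventually blank on the branch, and that every \emph{thread} satisfies the parity condition. A thread is a sequence of states that starts at some node of the branch and follows the transitions of $X$, or those of $Y$, along it. The branch condition depends only on a tail of the branch. In particular, subtrees of configurations are configurations.

\begin{defi}
For configurations $\kappa=(X,Y,Z)$ and $\kappa'=(X',Y',Z')$ we write
\begin{itemize}
\item $\kappa\sim_1\kappa'$ if $X=X'$;
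\item $\kappa\sim_2\kappa'$ if $X=X'$ and $Y=Y'$;
\item $\kappa\preceq\kappa'$ if $Y=Y'$, $Z=Z'$ and $X\preceq X'$. The last condition means that, for all $\sigma$,
\[
X(\sigma)\subseteq X'(\sigma),\qquad\text{and}\qquad X(\sigma)=X'(\sigma)\ \text{ implies }\ X/\sigma=X'/\sigma .
\]
\end{itemize}
We write $\kappa\prec\kappa'$ if $\kappa\preceq\kappa'$ and $\kappa\ne\kappa'$. The \emph{rank} of a letter is the number of states of $Q$ on which its $X$-component is undefined. The rank of $\kappa$ is that of $\kappa(\eps)$.
\end{defi}

The relation $\preceq$ is transitive. If $\kappa\prec\kappa'$, then the root letters differ, so $\kappa'$ has smaller rank than $\kappa$.

We need some terms for letters. If the answer component of a letter $\gamma$ is not blank, $s(\gamma)$ denotes its Hintikka set. Such a letter is \emph{consistent} if its $X$-component is defined on $q_\eta$ for every quantified $\eta\in s(\gamma)$, and all the transitions of its $X$-component have their outputs inside $s(\gamma)$. It is \emph{successful} if its bit is $1$ or its $Y$-component is a formula in its set $F$. Finally, a letter \emph{challenges} $\eta$ if its $Y$-component is the formula $\eta$ or a transition from $q_\eta$. We apply these terms to configurations through their root letters.

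\begin{defi}
A \emph{Hintikka family} is a set $H$ of configurations such that every $\kappa\in H$ satisfies:
\begin{enumerate}[(H1)]
\item $\kappa$ is consistent.
\item If a configuration $\kappa'\sim_1\kappa$ challenges a formula outside $s(\kappa)$, then there is a successful $\kappa''\in H$ with $\kappa''\sim_2\kappa'$ and $s(\kappa'')=s(\kappa)$.
\item If $\kappa$ has direction $d$, then $\kappa/d\preceq\kappa'$ for some $\kappa'\in H$.
\end{enumerate}
It is a family \emph{for} $\varphi_0$ if $\varphi_0\in s(\kappa)$ for some $\kappa\in H$.
\end{defi}

The restrictive relation $\preceq$ suffices in (H3) because of the next lemma. A state $w$ of a model \emph{obeys} $X$ if $w\to_\sigma w'$ implies that $w'$ satisfies the outputs of all the transitions in $X(\sigma)$.

\begin{lem}[Merging]\label{lem:merge}
If $w$ obeys a commitment track $X$, then $w$ obeys a commitment track $X'\succeq X$ such that $q_\eta\in\dom X'(\eps)$ for every quantified subformula $\eta$ true at $w$.
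\end{lem}
\begin{proof}
By transitivity we may treat one $\eta$ at a time. Let $\varrho$ be an accepting run on a process that witnesses $\eta$ at $w$. Let $R$ be the set of nodes $\sigma$ such that, for every prefix $\sigma'$ of $\sigma$ including $\sigma$ itself, the state of $\varrho$ at $\sigma'$ is outside $\dom X(\sigma')$. Obtain $X'$ by adding the transition $\varrho(\sigma)$ to $X(\sigma)$ for each $\sigma\in R$.

A state prescribed by a new transition is either added or already present, so the local condition holds. A thread that meets an old transition uses old transitions from then on, and every other thread follows $\varrho$. So all threads satisfy the parity condition. The set $R$ of changed nodes is prefix-closed, which gives $X\preceq X'$. The new outputs are satisfied by the choice of $\varrho$.
\end{proof}

\begin{lem}\label{lem:hintikka}
The formula $\varphi_0$ is satisfiable iff there is a Hintikka family for it.
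\end{lem}
\begin{proof}
Suppose that $\varphi_0$ has a model. The members of the closure that are true at a state form a Hintikka set, so each finite path of the model yields a route. Let $H$ consist of the consistent configurations $(X,Y,Z)$ in which $Z$ encodes the route of a path $w_0,\dots,w_m$ such that $w_0$ obeys $X$. Lemma \ref{lem:merge}, applied to the empty commitments at a state satisfying $\varphi_0$, gives a member of $H$ whose Hintikka set contains $\varphi_0$.

For (H2), let $\kappa'=(X,Y',Z')$ challenge a formula $\eta$ that is false at $w_0$. If $\eta=\forall A.\psi$, some path from $w_0$ has a route that refutes $\eta$. If $\eta$ is quantified, then $Y'$ accepts a process of its type, and this process is not a witness. So some path from $w_0$, with action sequence $\sigma$, ends in a state that violates $\out(Y'(\sigma))$. In both cases we encode the route of this path as the answer. For (H3), the state $w_1$ obeys $X/d$, and we apply Lemma \ref{lem:merge} at $w_1$.

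Conversely, let $H$ be a Hintikka family for $\varphi_0$. Take as states the pairs $(s(\kappa),X)$ with $\kappa=(X,Y,Z)\in H$, and let $p$ hold at $(s,X)$ iff $p\in s$. Put
\[
(s,X)\to_d(s',X')\quad\text{iff}\quad s\to_d s'\ \text{ and }\ X(d\sigma)\subseteq X'(\sigma)\text{ for all }\sigma .
\]
By repeated use of (H3), the route of each $\kappa\in H$ is followed by a path that starts at the state given by $\kappa$. We show by induction on subformulas $\eta$ that $(s,X)\models\eta$ iff $\eta\in s$. Atoms and negations are immediate.

If $\eta=\forall A.\psi\in s$, then the rules for Hintikka sets and the induction hypothesis for tests put $\psi$ at the end of every execution of $A$. If $\eta=\E\mc T.(\varphi_1,\dots,\varphi_n)\in s$, then by consistency $q_\eta$ starts a run in $X$. This run accepts some $(P_1,\dots,P_n)\in\mc T$. Let $\sigma\in P_i$ and $(s,X)\to_\sigma(s',X')$. Then $X(\sigma)\subseteq X'(\eps)$, so consistency gives $\varphi_i\in s'$. In both cases $\eta$ is true by the induction hypothesis.

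If $\eta=\forall A.\psi\notin s$, apply (H2) to the configuration with commitments $X$, constant challenge $\eta$ and blank answer. We obtain a path from $(s,X)$ whose route refutes $\eta$. If $\eta=\E\mc T.(\varphi_1,\dots,\varphi_n)\notin s$, take any $(P_1,\dots,P_n)\in\mc T$ and use an accepting run on it as the challenge. We obtain $i$, $\sigma\in P_i$ and a $\sigma$-path from $(s,X)$ whose last Hintikka set omits $\varphi_i$. In both cases $\eta$ is false by the induction hypothesis.
\end{proof}

\section{The Satisfiability Algorithm}\label{sec:alg}

The existence of a Hintikka family is a statement about a set of infinite trees, so Rabin's theorem does not apply to it directly. The algorithm tries all small finite descriptions of such a family. For each description it tests one MSO sentence, which says that the description can be realized.

\subsection{Tableaux}

\begin{defi}
A \emph{tableau} consists of a finite set $V$, a labelling $\ell:V\to\Gamma$, equivalence relations ${\sim_2}\subseteq{\sim_1}$ and a relation $\prec$ on $V$, a set $\Delta\subseteq V\times V^D$ and a set $S\subseteq V$. We write $v\preceq v'$ if $v=v'$ or $v\prec v'$, and we apply the terms for letters to $v$ through $\ell(v)$. The following must hold.
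\begin{enumerate}[(T1)]
\item If $v\sim_1v'$, their letters agree on $X$. If $v\sim_2v'$, they agree on $X$ and $Y$. If $v\prec v'$, they agree on $Y$ and $Z$, and the $X$-component of $v$ is properly contained in that of $v'$. The letters of each tuple in $\Delta$ satisfy the local condition.
\item Every $v\in S$ is consistent.
\item If $v\in S$ and $v'\sim_1v$ challenges a formula outside $s(v)$, then there is a successful $v''\in S$ with $v''\sim_2v'$ and $s(v'')=s(v)$.
\item If $v\in S$ has direction $d$ and $(v,(v_e)_{e\in D})\in\Delta$, then $v_d\preceq v'$ for some $v'\in S$.
\end{enumerate}
\end{defi}

A pair $v\prec v'$ promises that a configuration described by $v$ can be extended to one described by $v'$. The extension makes further promises, and checking them in this order would never stop. We therefore check an extension only inside the region changed by the previous one. What it does beyond that region is covered by a promise at the boundary. The regions are then nested, and ranks decrease at each level.

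\subsection{Pieces}

Fix a tableau. For a nonempty prefix-closed set $R\subseteq D^*$, its \emph{boundary} is $\partial R=RD\setminus R$.

\begin{defi}
A \emph{piece} $\pi=(R,\lambda)$ consists of such a set $R$ and a map $\lambda:R\cup\partial R\to V$. We require that $(\lambda(\sigma),(\lambda(\sigma d))_d)\in\Delta$ for all $\sigma\in R$, and that $\ell\lambda$ satisfies the branch condition on every infinite branch inside $R$. The \emph{root} of $\pi$ is $\lambda(\eps)$. A \emph{subpiece} is the part of $\pi$ at and below a node of $R$, re-rooted at that node. We write $(R,\lambda)\sim_i(R',\lambda')$ if $R=R'$ and $\lambda(\sigma)\sim_i\lambda'(\sigma)$ on $R\cup\partial R$.
\end{defi}

\begin{defi}
A \emph{proposal} for $\pi=(R,\lambda)$ is a pair of maps $\gamma:R\cup\partial R\to\Gamma$ and $\beta:\partial R\to V$ such that:
\begin{itemize}
\item $\gamma$ has the same $X$-track as $\ell\lambda$;
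\item $\gamma$ satisfies the local condition at the nodes of $R$ and the branch condition on the branches inside $R$;
\item $\beta(\sigma)\sim_1\lambda(\sigma)$ and $\ell(\beta(\sigma))=\gamma(\sigma)$ for all $\sigma\in\partial R$.
\end{itemize}
A piece $(R,\lambda')\sim_1\pi$ \emph{realizes} the proposal if $\ell\lambda'=\gamma$ and $\lambda'$ agrees with $\beta$ on $\partial R$.
\end{defi}

\begin{defi}
For a piece $\pi=(R,\lambda)$ and a set $\mc P$ of pieces, we consider three properties of $\pi$ \emph{relative to} $\mc P$.
\begin{enumerate}
\item[(PX)] For every $v\succ\lambda(\eps)$ there is $(R',\lambda')\in\mc P$ with root $v$ and $R'\subseteq R$ such that, pointwise,
\[
\lambda\prec\lambda'\text{ on }R',\qquad \lambda=\lambda'\text{ on }\partial R'\cap R,\qquad \lambda\preceq\lambda'\text{ on }\partial R'\cap\partial R .
\]
\item[(PY)] Every proposal for $\pi$ is realized by a member of $\mc P$.
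\item[(PZ)] For every $v\sim_2\lambda(\eps)$ there is $\pi'\in\mc P$ with root $v$ and $\pi'\sim_2\pi$.
\end{enumerate}
Put $\mc P_{-1}=\emptyset$ and, for $r=0,\dots,k$, define
\begin{align*}
\mc A_r&=\{\pi\mid\text{every subpiece of $\pi$ has (PX) relative to }\mc P_{r-1}\},\\
\mc B_r&=\{\pi\in\mc A_r\mid\text{every subpiece of $\pi$ has (PZ) relative to }\mc A_r\},\\
\mc P_r&=\{\pi\in\mc B_r\mid\text{every subpiece of $\pi$ has (PY) relative to }\mc B_r\}.
\end{align*}
The tableau is \emph{open} if $\mc P_k$ contains a piece $(D^*,\lambda)$ with $\lambda(\eps)\in S$ and $\varphi_0\in s(\lambda(\eps))$.
\end{defi}

\subsection{The Procedure}

Let $f(x)=x2^x$, and put $N_{-1}=0$ and $N_r=f\big(f(2|\Gamma|\,2^{N_{r-1}})\big)$. The procedure enumerates the tableaux with $|V|\le N_k$ and accepts $\varphi_0$ iff one of them is open.

This is effective. Pieces and proposals are labellings of $D^*$ over finite alphabets, so they can be represented by tuples of set variables. The local and branch conditions are MSO-definable, and subpieces are handled by relativizing to a subtree. Hence each of the sets $\mc A_r,\mc B_r,\mc P_r$ is MSO-definable. Openness is then an MSO sentence over $D^*$, whose truth is decidable \cite{Rabin}.

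\section{Correctness and Complexity}\label{sec:correct}

\subsection{Properties of Pieces}

Fix a tableau and let $\mc P=\mc P_0\cup\dots\cup\mc P_k$.

\begin{lem}\label{lem:closed}
The set $\mc P$ is closed under subpieces, and each of its members has \textup{(PX)}, \textup{(PY)} and \textup{(PZ)} relative to $\mc P$.
\end{lem}
\begin{proof}
Closure under subpieces and (PX) are immediate from the definitions. Relative to a fixed set, (PZ) depends only on the $\sim_2$-class of a piece, and (PY) depends only on its $\sim_1$-class. Corresponding subpieces of $\sim_i$-related pieces are $\sim_i$-related. Therefore:
\begin{enumerate}[(a)]
\item if $\pi\in\mc B_r$, $\pi'\in\mc A_r$ and $\pi'\sim_2\pi$, then $\pi'\in\mc B_r$;
\item if $\pi\in\mc P_r$, $\pi'\in\mc B_r$ and $\pi'\sim_1\pi$, then $\pi'\in\mc P_r$.
\end{enumerate}
Let $\pi\in\mc P_r$. Its witnesses for (PY) lie in $\mc B_r$, and so in $\mc P_r$ by (b). Its witnesses for (PZ) lie in $\mc A_r$, so in $\mc B_r$ by (a), and so in $\mc P_r$ by (b), because ${\sim_2}\subseteq{\sim_1}$.
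\end{proof}

We now assemble pieces into total labellings $D^*\to V$. Let $\mc K_0=\emptyset$. A member of $\mc K_{n+1}$ is obtained from a \emph{top piece} $(R,\lambda)\in\mc P$ by grafting, at each $\sigma\in\partial R$, a member of $\mc K_n$ with root $\lambda(\sigma)$. Thus $\mc K_1$ consists of the pieces of $\mc P$ without boundary, and $\mc K_n\subseteq\mc K_{n+1}$.

\begin{lem}\label{lem:assemble}
Let $\lambda\in\mc K_n$.
\begin{enumerate}[(i)]
\item Every subtree of $\lambda$ is in $\mc K_n$, the labelling $\lambda$ respects $\Delta$ at every node, and $\ell\lambda$ is a configuration.
\item For every configuration $\kappa\sim_1\ell\lambda$ there is $\lambda'\in\mc K_n$ with $\ell\lambda'=\kappa$ and $\lambda'(\eps)\sim_1\lambda(\eps)$.
\item For every $v\sim_2\lambda(\eps)$ there is $\lambda'\in\mc K_n$ with root $v$ and $\ell\lambda'\sim_2\ell\lambda$.
\item For every $v\succ\lambda(\eps)$ there is $\lambda'\in\mc K_{n+1}$ with root $v$ and $\ell\lambda\prec\ell\lambda'$.
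\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $n$, the case $n=0$ being empty. Let $\pi$ be the top piece of $\lambda$, with node set $R$. By Lemma \ref{lem:closed}, it has (PX), (PY) and (PZ) relative to $\mc P$.

(i) A subtree at a node of $R$ consists of a subpiece of $\pi$ and some of the grafts. Every other subtree lies in a graft. Each node respects $\Delta$, so the local condition holds by (T1). An infinite branch either stays in $R$ or has a tail in a graft, so the branch condition holds.

(ii) For each $\sigma\in\partial R$, apply the induction hypothesis to $\lambda/\sigma$ and $\kappa/\sigma$. This gives $\lambda_\sigma\in\mc K_{n-1}$. The restriction of $\kappa$ to $R\cup\partial R$ and the map $\sigma\mapsto\lambda_\sigma(\eps)$ form a proposal for $\pi$. Realize it by (PY) and graft the $\lambda_\sigma$.

(iii) By (PZ), there is $(R,\mu)\sim_2\pi$ in $\mc P$ with root $v$. For each $\sigma\in\partial R$, apply the induction hypothesis to $\lambda/\sigma$ and $\mu(\sigma)$, and graft the result. The tracks $X$ and $Y$ are unchanged on $R$ by (T1), and unchanged in the grafts by induction.

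(iv) Take $(R',\mu)\in\mc P$ with root $v$ as in (PX), and consider $\sigma\in\partial R'$. If $\mu(\sigma)=\lambda(\sigma)$, graft $\lambda/\sigma$, which is in $\mc K_n$ by (i). Otherwise $\sigma\in\partial R$ and $\lambda(\sigma)\prec\mu(\sigma)$. Then $\lambda/\sigma\in\mc K_{n-1}$, and we graft the member of $\mc K_n$ with root $\mu(\sigma)$ given by the induction hypothesis. The result $\lambda'$ is in $\mc K_{n+1}$. Its tracks $Y$ and $Z$ are those of $\lambda$. Its $X$-component has grown properly at every node of $R'$, and $\ell\lambda/\sigma\preceq\ell\lambda'/\sigma$ for every $\sigma\in\partial R'$. Hence $\ell\lambda\prec\ell\lambda'$.
\end{proof}

\subsection{Soundness}

\begin{thm}[Soundness]\label{thm:sound}
If the core formula $\varphi_0$ has an open tableau, then it is satisfiable.
\end{thm}
\begin{proof}
Let $H=\{\ell\lambda\mid\lambda\in\bigcup_n\mc K_n,\ \lambda(\eps)\in S\}$. By Lemma \ref{lem:assemble}(i), this is a set of configurations. By openness, one of them has $\varphi_0$ in its Hintikka set. Consider a member $\ell\lambda$ with $\lambda(\eps)\in S$. Condition (H1) follows from (T2).

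For (H2), let $\kappa'\sim_1\ell\lambda$ challenge a formula outside $s(\lambda(\eps))$. Part (ii) of the lemma gives $\lambda'$ with $\ell\lambda'=\kappa'$ and $\lambda'(\eps)\sim_1\lambda(\eps)$. By (T3), there is a successful $v''\in S$ with $v''\sim_2\lambda'(\eps)$ and the required Hintikka set. Part (iii) gives $\lambda''$ with root $v''$ and $\ell\lambda''\sim_2\kappa'$.

For (H3), let $d$ be the direction of $\lambda(\eps)$. By (T4), $\lambda(d)\preceq v'$ for some $v'\in S$. If $\lambda(d)=v'$, then $\ell\lambda/d\in H$. Otherwise apply part (iv) to $\lambda/d$ and $v'$. So $H$ is a Hintikka family for $\varphi_0$, and Lemma \ref{lem:hintikka} applies.
\end{proof}

\subsection{Completeness}

\begin{lem}\label{lem:bisim}
For every set $H$ of configurations there is a map $t$, defined on all configurations and with at most $N_k$ values, such that:
\begin{enumerate}[(i)]
\item $t(\kappa)$ determines $\kappa(\eps)$ and whether $\kappa\in H$;
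\item if $t(\kappa)=t(\nu)$ and $\kappa\mathrel{\rho}\kappa'$, where $\rho$ is one of $\prec$, $\sim_1$ and $\sim_2$, then there is $\nu'$ with $\nu\mathrel{\rho}\nu'$ and $t(\nu')=t(\kappa')$.
\end{enumerate}
\end{lem}
\begin{proof}
The relation $\prec$ lowers the rank, while $\sim_1$ and $\sim_2$ preserve it. So we may define, by recursion on the rank,
\begin{align*}
t_0(\kappa)&=\big(\kappa(\eps),\ \text{the truth value of }\kappa\in H,\ \{t(\kappa')\mid\kappa\prec\kappa'\}\big),\\
t_1(\kappa)&=\big(t_0(\kappa),\ \{t_0(\kappa')\mid\kappa'\sim_2\kappa\}\big),\\
t(\kappa)&=\big(t_1(\kappa),\ \{t_1(\kappa')\mid\kappa'\sim_1\kappa\}\big).
\end{align*}
By induction, $t$ has at most $N_r$ values on the configurations of rank at most $r$. Part (i) and the case of $\prec$ in (ii) are immediate.

If $\kappa'\sim_1\kappa$, choose $\nu'\sim_1\nu$ with $t_1(\nu')=t_1(\kappa')$. The second component of $t$ is constant on $\sim_1$-classes, so $t(\nu')=t(\kappa')$. If $\kappa'\sim_2\kappa$, choose $\nu'\sim_2\nu$ with $t_0(\nu')=t_0(\kappa')$. The second components of both $t_1$ and $t$ are constant on $\sim_2$-classes, so again $t(\nu')=t(\kappa')$.
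\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
If the core formula $\varphi_0$ is satisfiable, then it has an open tableau with $|V|\le N_k$.
\end{thm}
\begin{proof}
Take a Hintikka family $H$ for $\varphi_0$ and the map $t$ of Lemma \ref{lem:bisim}. Let $V$ be the range of $t$, and put $\ell(t(\kappa))=\kappa(\eps)$ and $S=t(H)$. Let $\prec,\sim_1,\sim_2$ on $V$ be the images under $t$ of these relations on configurations. By Lemma \ref{lem:bisim}(ii), the last two are equivalence relations. Let $\Delta$ consist of the tuples $(t(\kappa),(t(\kappa/d))_d)$. Condition (T1) is clear, and (T2)--(T4) follow from (H1)--(H3) and Lemma \ref{lem:bisim}.

For a configuration $\kappa$ and a nonempty prefix-closed set $R$, let $\kappa|R$ be the piece on $R$ with labelling $\sigma\mapsto t(\kappa/\sigma)$. Let $\mc R_r$ be the set of the pieces $\kappa|R$ in which every letter on $R$ has rank at most $r$. This set is closed under subpieces, and $\mc R_{-1}=\emptyset$. We show that each $\kappa|R\in\mc R_r$ has (PX) relative to $\mc R_{r-1}$, and (PY) and (PZ) relative to $\mc R_r$.

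For (PX), let $v\succ t(\kappa)$. Choose $\kappa'\succ\kappa$ with $t(\kappa')=v$, and let $R'=\{\sigma\in R\mid\kappa(\sigma)\ne\kappa'(\sigma)\}$. By the definition of $\prec$, the set $R'$ is prefix-closed and contains $\eps$. Ranks have dropped on $R'$, so $\kappa'|R'\in\mc R_{r-1}$. We have $\kappa/\sigma\preceq\kappa'/\sigma$ for all $\sigma$. This relation is strict on $R'$ and is an equality on $\partial R'\cap R$, as required.

For (PY), let $(\gamma,\beta)$ be a proposal. For each $\sigma\in\partial R$, choose $\kappa_\sigma\sim_1\kappa/\sigma$ with $t(\kappa_\sigma)=\beta(\sigma)$. Its root letter is $\gamma(\sigma)$. Grafting these configurations onto $\gamma$ gives a tree $\kappa'$ that satisfies the local and branch conditions and has the $X$-track of $\kappa$. So $\kappa'|R\in\mc R_r$ realizes the proposal.

For (PZ), let $v\sim_2t(\kappa)$. Choose $\kappa'\sim_2\kappa$ with $t(\kappa')=v$, and take $\kappa'|R$.

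By induction on $r$, we now obtain $\mc R_r\subseteq\mc A_r$, then $\mc R_r\subseteq\mc B_r$, and then $\mc R_r\subseteq\mc P_r$. If $\kappa\in H$ and $\varphi_0\in s(\kappa)$, the piece $\kappa|D^*\in\mc R_k$ shows that the tableau is open.
\end{proof}

\subsection{Complexity}

The class \textsc{Tower} consists of the problems decidable in time bounded by a tower of exponentials whose height is elementary in the input. Completeness is with respect to elementary reductions \cite{Schmitz}.

\begin{thm}[Decidability]\label{thm:upper}
Satisfiability for \epdl{} is decidable, whether the regular types are given by MSO formulas or by parity tree automata. In the latter case it is in \textsc{Tower}.
\end{thm}
\begin{proof}
Decidability follows from Lemma \ref{lem:core} and Theorems \ref{thm:sound} and \ref{thm:complete}. Suppose that the types are given by automata. Then $k$ and $|\Gamma|$ are elementary in the input, and $N_k$ is bounded by a tower of height $O(k+1)$ over $|\Gamma|$. The number of tableaux and the length of each openness sentence are elementary in $N_k$ and the input.

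Each of the $3(k+1)$ definitions of $\mc A_r,\mc B_r,\mc P_r$ adds a constant to the nesting depth of blocks of like quantifiers. The standard translation of MSO into tree automata \cite{Thomas} costs a constant number of exponentials for each level of this nesting. So the running time is bounded by a tower of elementary height.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Satisfiability is \textsc{Tower}-hard already for \pdl{} with two atomic programs and the operator $\mathsf{Plan}$ of Example \ref{ex:plan}.
\end{thm}
\begin{proof}
Satisfiability of first-order sentences over nonempty finite words on $\{a,b\}$ is \textsc{Tower}-hard, since equivalence of star-free expressions reduces to its complement \cite{Stockmeyer,Schmitz}. Let $\xi=Q_1x_1\cdots Q_nx_n\,\vartheta$ be such a sentence, where $\vartheta$ is a Boolean combination of atoms $x_i\le x_j$ and $a(x_i)$. Put $\hat a=(\dia a\true)a$, $\hat b=(\dia b\true)b$, $U=(a+b)^*$ and
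\[
E_m\varphi=\Plan\,\hat a^m(\hat a+\hat b)(\hat a+\hat b)^*.\varphi .
\]
Let $\vartheta'$ result from $\vartheta$ by replacing $x_i\le x_j$ with $\dia U(p_i\land\dia Up_j)$ and $a(x_i)$ with $\dia U(p_i\land q)$. Consider the conjunction of:
\begin{enumerate}[(1)]
\item $\forall U.\big(\neg(\dia a\true\land\dia b\true)\land\forall a.q\land\forall b.\neg q\land\bigwedge_{i=1}^n(p_i\to\forall(a+b)U.\neg p_i)\big)$;
\item $E_n\forall(a+b).\false$;
\item $\forall a^i.E_{n-i}\,p_i$, for $1\le i\le n$;
\item $\forall a^{i-1}.\neg E_{n-i+1}\neg p_i$, for each universal $Q_i$;
\item $\forall a^n.\vartheta'$.
\end{enumerate}

Suppose that it holds at a state. By (1) and (2), all maximal paths from that state spell the same word $a^nu$, with $u$ nonempty. From a state at depth $i\le n$, the sequences that pass their assertions are therefore the prefixes of $a^{n-i}u$. By (3) and (1), each state at depth $i$, with $1\le i\le n$, has a \emph{value}. This is a position $j$ of $u$ such that every maximal path through the state meets $p_i$ exactly at depth $n+j$.

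Let $Q_i$ be universal, and take a state at depth $i-1$ and a position $j$. By (4), some path through this state meets $p_i$ at depth $n+j$. So the state has a successor with value $j$. If $Q_i$ is existential, we use any successor. By (5), the values along each path satisfy $\vartheta$ in $u$. Hence $u\models\xi$.

Conversely, let $u\models\xi$. Take the tree of depth $n$ of a winning strategy for the existential quantifiers, with its edges labelled $a$. Attach to each leaf a path spelling $u$, and put $p_i$ on it at the position chosen for $x_i$. Let $q$ hold exactly after the $a$-edges. The root satisfies (1)--(5).
\end{proof}

\section{Undecidable Extensions}\label{sec:undec}

The algorithm depends on commitments that only accumulate along a path and that can be merged. Each of the following extensions destroys one of these features.

\begin{thm}\label{thm:undec}
Satisfiability is undecidable, already with one atomic program $a$, for each of the following.
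\begin{enumerate}[(i)]
\item Core formulas in which the programs of \pdl{} may use the converse $a^-$.
\item Core formulas in which a quantifier may read the letter $a$ of its type as a program $a\chi$, so that the runs which fail the test $\chi$ are discarded.
\item \pdl{} with formulas $\varphi\sqsubseteq\psi$, true at $w$ iff $G_w(\varphi)\subseteq G_w(\psi)$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i) and (ii) we reduce from tiling $\mathbb N\times\mathbb N$, which is undecidable \cite{Berger}. We use atoms $r_0,r_1$, and two \emph{layers} of atoms $t^0,t^1$ for the tiles $t$. Let $\mathit{One}$ say that the current state has a successor and exactly one tile on each layer. Let $\mathit{Line}_j$ say that, at every reachable state, $r_0$ and $r_1$ are false and the tile on layer $j$ fits below the tile on layer $1-j$ and to the left of the layer-$j$ tile of each successor. Let $\mc T$ be the type of all partitions of $a^+$ into possibly empty parts indexed by the tiles, and put $\mathit{Same}_j=\E\mc T.(t^j)_t$. This says that all the states at the same positive distance have the same tile on layer $j$.

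(i) Consider
\[
r_0\land\forall(a+a^-)^*.\Big(\mathit{One}\land\bigwedge_{j=0,1}\big(r_j\to \mathit{Same}_j\land\dia a(\mathit{Line}_j\land\dia{a^-}r_{1-j})\big)\Big).
\]
A model contains states $v_0\to u_0\leftarrow v_1\to u_1\leftarrow\cdots$ where, for $j=i\bmod2$, the state $v_i$ satisfies $\mathit{Same}_j$ and $u_i$ satisfies $\mathit{Line}_j$. Let row $i$ be the sequence of tiles that $v_i$ prescribes for layer $j$. An infinite path from $u_i$ carries rows $i$ and $i+1$, so the rows form a tiling. Conversely, a tiling gives a model of exactly this shape, with one ray from each $u_i$.

(ii) Let $\mathit{Same}'_j$ be $\mathit{Same}_j$ with $a$ read as $a(\neg r_j)$, and consider
\[
r_0\land\forall a^*.\Big(\mathit{One}\land\neg(r_0\land r_1)\land\bigwedge_{j=0,1}\big(r_j\to \mathit{Same}'_j\land\dia a(r_{1-j}\land\dia a\mathit{Line}_j)\big)\Big).
\]
A model contains a path $v_0\to v_1\to\cdots$ and states $u_i$ with $v_{i+1}\to u_i$, where $v_i\models r_j$ and $u_i\models\mathit{Line}_j$ for $j=i\bmod2$. For $x>i$, let $g(x,i)$ be the tile that $v_i$ prescribes at distance $x-i$. An infinite path from $u_i$ passes the tests of both $v_i$ and $v_{i+1}$. So it carries $g(x,i)$ and $g(x,i+1)$ at each depth $x\ge i+2$. Thus $g$ tiles arbitrarily large squares, and K\"onig's lemma gives a tiling.

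Conversely, given a tiling $g$, take the path $(v_i)$ with one such ray from each $u_i$. Put $g(i+1,i)$ on layer $i\bmod2$ of $v_{i+1}$, and choose the remaining tiles arbitrarily. The test of $v_i$ discards all the runs through $v_{i+2}$, so the formula holds.

(iii) Consider counter machines with transitions $(q,O,\delta,q')$. Such a transition tests the counters in $O$ for zero and adds a vector $\delta$ whose entries lie in $\{-1,0,1\}$ and sum to $0$. Counters must stay nonnegative. It is undecidable whether such a machine has an infinite run from some initial state and counter values, by the following idea of Mayr \cite{Mayr}. Simulate a two-counter machine $M$, drawing units from a reserve and returning them to it. Move one unit from the reserve to a clock at each simulated step. When $M$ halts, empty the other counters into the reserve and restart $M$. An infinite run must restart infinitely often, so one exists iff $M$ halts from zero counters.

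Use atoms $r_0,r_1$, atoms for the control states, and \emph{markers} $z^j$ and $x_l^j$, where $j\in\{0,1\}$ and $l$ ranges over the counters. Require that every reachable state has a successor and that markers, once true, stay true. Let $m(p)$ be the distance from the current state to the nearest state satisfying the marker $p$. Then $a^n$ guarantees $\neg\dia{a^c}p$ iff $n<m(p)-c$. So, where all marker distances are finite and at least $2$, inclusions express $m(p)-c\le m(p')-c'$ for $c,c'\in\{0,1,2\}$.

Require $r_0$ at the root. At each reachable $r_j$-state, require that exactly one control state $q$ holds, that all marker distances are finite and at least $2$, and that the numbers $c_l=m(z^j)-m(x_l^j)$ are nonnegative. Require further that, for some transition $(q,O,\delta,q')$:
\begin{itemize}
\item $c_l=0$ for all $l\in O$;
\item $m(z^{1-j})=m(z^j)+1$, and $m(x_l^{1-j})=m(x_l^j)+1-\delta_l$ for all $l$;
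\item every successor from which $z^{1-j}$ is reachable satisfies $r_{1-j}\land q'$.
\end{itemize}

In a model, move from each $r_j$-state to a successor on a shortest path to $z^{1-j}$. That distance drops by one, and the other distances drop by at most one. So the new counter values satisfy $0\le c'_l\le c_l+\delta_l$. Their sum never increases and is therefore eventually constant. From then on $c'_l=c_l+\delta_l$ for all $l$, and we have an infinite run.

Conversely, take an infinite run with counter values $c_l(i)$, and let $N$ be their constant sum plus $2$. Take a path $v_0\to v_1\to\cdots$, and label $v_i$ with the $i$th control state and with $r_j$, where $j=i\bmod2$. Attach to $v_i$ a ray on which $z^j$ holds from distance $N$ on, $x_l^j$ holds from distance $N-c_l(i)$ on, and no other atom holds. The depth $i+N-c_l(i)$ does not decrease with $i$. So the marker distances at $v_i$ are attained on the rays of $v_i$ and $v_{i+1}$, and all the requirements hold.
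\end{proof}

\section{Conclusions and Further Work}\label{sec:concl}

We have shown that \tpdl{} remains decidable when its formulas may assert that some process of a regular type guarantees given effects from the current state. With this quantifier a type matters as a set of processes, and no longer only through its union. For types given by automata, the complexity rises from \textsc{ExpTime} to \textsc{Tower}-complete. Converse, tests that discard runs, and inclusions between the sets $G_w(\varphi)$ each lead to undecidability.

Several questions remain. Our reduction for converse iterates a choice between forward and backward steps. It does not settle the weaker backwards possibility operator of \cite{H1}. Since the finite model property fails, finite satisfiability is a separate problem, which we have not decided. It would also be useful to have a complete proof system for the operator $\mathsf{Plan}$, and to find classes of types for which a tableau algorithm in the style of \cite{KR} runs in elementary time.

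\end{document}
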